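\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[ruled]{algorithm2e}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\val}{\operatorname{val}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\fn}[1]{\|#1\|_{\mathrm F}}
\newcommand{\eps}{\varepsilon}

\title{Sharp Spectral Thresholding for Inference on Sparse Random Graphs with Adversarial Edge Labels}
\author{Claude}
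\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Correlation clustering, group synchronization and MAP inference in pairwise graphical models all seek the assignment that best fits labels on the edges of a graph. Suppose the graph is random with constant average degree $d$, and an adversary chooses the labels after seeing it. The best known polynomial-time guarantee is then an additive error of order $d^{-1/4}$ per edge, although random fluctuations are only of order $d^{-1/2}$. We close this gap. A spectral method attains error $(4+\eps)\sqrt{q/d}$ for arbitrary scores on $q$ symbols. It attains $(4+\eps)/\sqrt d$ for correlation clustering and for synchronization over any fixed finite group. A lower bound against low-degree tests matches the rate $\sqrt{q/d}$. The main ingredient is a version of Friedman's theorem that holds for all labellings at once: every bounded matrix-valued weighting of a bounded-degree random graph has only $O(1)$ eigenvalues that exceed the spectral radius of its universal cover by $\eps$. As an application, Ising models on a random $d$-regular graph can be sampled in polynomial time for arbitrary couplings of size at most $(1-\eps)/(4\sqrt{d-1})$.
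\end{abstract}

\section{Introduction}

Many learning problems infer hidden states from pairwise measurements. Correlation clustering groups objects from judgments of similarity \citep{BBC}. Synchronization recovers group elements from their ratios \citep{Singer}. Structured prediction computes the most likely, or MAP, state of a graphical model \citep{GRSY}. Each problem maximizes a sum of scores attached to the edges of a graph. Measuring every pair is expensive, and a standard alternative is to measure about $d$ random pairs per object.

The experimenter can make the graph random but has much less control over the answers. An annotator may be systematically wrong, a matching routine may lock onto a false symmetry, and colluding respondents may coordinate once they know the questions. We therefore let the edge labels be arbitrary functions of the graph, and ask how close to the optimal average score an efficient algorithm can get.

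On worst-case graphs a small constant additive error is NP-hard to achieve \citep{Hastad}. On random graphs one can use algorithms for graphs with few large eigenvalues \citep{BRS,AHRS}. To obtain error $\eta$ for arbitrary labels, these algorithms need the normalized adjacency matrix to have few eigenvalues above roughly $\eta^2$. A random graph has linearly many eigenvalues of order $d^{-1/2}$, so the guarantee stops at $\eta\asymp d^{-1/4}$. For labels with independent noise, spectral methods work down to $\eta\asymp d^{-1/2}$. This leaves open whether adversarial labels really raise the number of measurements per object from $\eta^{-2}$ to $\eta^{-4}$.

In this paper we show that they do not. Our algorithm cuts the spectrum of a normalized score matrix at the level that noise alone would produce, and searches over all directions above the cut, whatever their origin. The difficulty is to show that the adversary cannot create many such directions. We prove that their number is bounded independently of the size of the graph, and that this holds down to the exact edge of the bulk spectrum. For example, with high probability \emph{every} signing of a random $d$-regular graph has $O_{d,\eps}(1)$ eigenvalues of modulus above $2\sqrt{d-1}+\eps$. The resulting error is $O(\sqrt{q/d})$ for $q$ symbols. We give matching evidence of hardness in the low-degree framework, using instances whose labels are merely random. The spectral theorem also yields a sampler for Ising models with adversarial couplings of order $d^{-1/2}$.

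\subsection{Related Literature}

Dense instances admit additive approximation schemes \citep{AKK,FK}, and sparse regularity extends them to random graphs of large enough degree \citep{CCF}. Quantitative guarantees come from the threshold rank, which is the number of large eigenvalues of a matrix \citep{Kolla,ABS,BRS}. The closest result to ours is that of \citet{AHRS}, who bound the threshold rank of a labelled graph by that of the underlying graph at the squared threshold. Algorithms for unique games on expanders \citep{AKKSTV} concern instances that are almost fully satisfiable.

Other work restricts the labels. \citet{MMV} study correlation clustering when the corrupted edges form a random set, and \citet{Rao} fix the labels before the edges are sampled. In block models, recovery at the Kesten--Stigum threshold survives a small fraction of adversarial edges \citep{DDNS,MRW}. We assume no planted solution and allow every label to be adversarial.

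\citet{Friedman} proved that the nontrivial eigenvalues of a random regular graph have modulus at most $2\sqrt{d-1}+o(1)$. Analogues hold for random lifts with fixed matrix weights \citep{BC} and for random signs \citep{MOP}. In those results the weights cannot adapt to the graph. Once they can, some outlying eigenvalues are unavoidable, and the question is how many.

Our proof compares entropy with its Bethe approximation. First-moment inequalities of this kind appear in \citet{Bowen}. \citet{BS} combine them with Gaussian perturbations to study eigenvectors of random regular graphs, and \citet{Austin} develops a log-determinant version for random unitary matrices. The gradient we compute is a Bethe Hessian \citep{WF,SKZ}. We use many independent copies of a Gaussian field to make the comparison uniform over adaptive labels.

\subsection{Notations and Organization}

We write $[n]=\{1,\dots,n\}$. The symbol $\|\cdot\|$ denotes the Euclidean or operator norm, $\fn{\cdot}$ the Frobenius norm, and $\ip{A}{B}=\tr(A^\top B)$. An $nq\times nq$ matrix $A$ is divided into $q\times q$ blocks $A_{ij}$. For $S\subseteq[n]$, $A_S$ is the principal submatrix with blocks indexed by $S$. All parameters other than $n$ are fixed, and ``w.h.p.'' means with probability tending to one as $n\to\infty$. We treat eigendecompositions and convex quadratic programs as exactly solvable in polynomial time.

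Section~\ref{sec:setup} gives the model and the algorithm, and Section~\ref{sec:theory} the guarantees. Section~\ref{sec:sampling} treats sampling, and Section~\ref{sec:discussion} discusses limitations. The appendices contain the proofs.

\section{Problem Setup and Algorithm}\label{sec:setup}

\subsection{Problem Setup}

Let $G=([n],E)$ be a random simple graph with average degree $\bar d=2|E|/n$. After seeing $G$, an adversary attaches to each edge a score $f_{ij}:[q]^2\to[-1,1]$, with the convention $f_{ji}(b,a)=f_{ij}(a,b)$. The learner receives the graph and the scores. For $x\in[q]^n$ put
\[
\val(x)=\frac1{|E|}\sum_{ij\in E}f_{ij}(x_i,x_j),\qquad \OPT=\max_x\val(x).
\]
The error of an assignment $\hat x$ is $\OPT-\val(\hat x)$. Our bounds depend on the scores through
\[
\sigma^2=\max\Big\{1,\ \max_{(i,j):\,ij\in E}\ \max_{a\in[q]}\ \sum_{b\in[q]}f_{ij}(a,b)^2\Big\}\le q .
\]
We make one assumption on the graph.

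\begin{assumption}\label{ass:spread}
There are constants $C_0,\Delta\ge1$ such that $\PP(F\subseteq E)\le C_0(\Delta/n)^{|F|}$ for every set $F$ of vertex pairs.
\end{assumption}

\begin{remark}
Assumption~\ref{ass:spread} holds whenever the edges are independent with probabilities at most $\Delta/n$. This includes the Erd\H{o}s--R\'enyi graph $G(n,d/n)$ and sparse stochastic block models. It also holds for uniformly random $d$-regular graphs (Lemma~\ref{lem:regular}). It is preserved when $\Delta$ is increased and when an adversary deletes edges.
\end{remark}

\subsection{Our Algorithm: Normalized Spectral Thresholding}

For $x\in[q]^n$, let $e_x\in\R^{nq}$ be the vector whose $i$-th block is the standard basis vector indexed by $x_i$. The method is given in Algorithm~\ref{alg:main}.

\begin{algorithm}[h]
\caption{Normalized Spectral Thresholding}\label{alg:main}
\KwIn{Graph $G$, scores $\{f_{ij}\}$, tolerance $\eps\in(0,1)$}
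\KwOut{Assignment $\hat x\in[q]^n$}
\underline{Step 1:} (Normalization) Let $\bar\Delta$ be the least positive integer such that at most $\eps n/4$ edges touch a vertex of degree above $\bar\Delta$, and delete those edges. Let $B_{ij}=(f_{ij}(a,b))_{a,b}$ on the remaining edges and $B_{ij}=0$ elsewhere. With $\tau=\sigma\sqrt{\bar d}$, let $D$ be block diagonal with $D_{ii}=\tau I+\tau^{-1}\sum_jB_{ij}B_{ij}^\top$. Set $W=D^{-1/2}BD^{-1/2}$.\\
\underline{Step 2:} (Thresholding) Let the $\hat k$ columns of $U$ be orthonormal eigenvectors of $W$ for all eigenvalues of modulus above $1+\eps$. Define $y(x)=n^{-1/2}U^\top D^{1/2}e_x$.\\
\underline{Step 3:} (Enumeration) Put $\zeta=\eps\sqrt\tau/(9\bar\Delta)$ and take a $\zeta$-net of the ball of radius $\sqrt{2\tau}$ in $\R^{\hat k}$. For each net point $y$, find a product distribution $\mu$ on $[q]^n$ minimizing $\|\E_\mu y(x)-y\|$. Then use conditional expectations to find $x'$ with $\|y(x')-y\|^2\le\E_\mu\|y(x)-y\|^2$. Return the candidate $x'$ of largest value.
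\end{algorithm}

Step 1 rescales the scores so that $W$ would have norm at most one if the graph were a tree. Step 2 keeps every direction that exceeds this level by $\eps$. Step 3 optimizes over the retained coordinates. The minimization in Step 3 is a convex quadratic program, because $\E_\mu y(x)$ is linear in the marginals of $\mu$.

\begin{remark}
Cutting a spectrum at the noise level is a standard device \citep{Chatterjee}. \citet{HFY} apply it to contaminated multi-task data, keeping the directions created by the contamination and bounding only the discarded part. Step 2 uses the same rule. Step 3 is subspace enumeration \citep{Kolla,ABS}, whose cost is exponential in $\hat k$. Almost all of our analysis is devoted to bounding $\hat k$.
\end{remark}

\section{Theoretical Guarantees}\label{sec:theory}

We first define the level below which eigenvalues are attributed to noise.

\begin{definition}[Labelling and Noise Floor]
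A \emph{$(q,\Delta)$-labelling} of $G$ is a symmetric $nq\times nq$ matrix $W$ with $W_{ii}=0$ and $\|W_{ij}\|\le1$, whose support graph $G_W=\{ij:W_{ij}\ne0\}$ is a subgraph of $G$ of maximum degree at most $\Delta$.

Let $\widetilde G_W$ be the disjoint union of the universal covering trees of the components of $G_W$, with covering map $\pi$. Let $\widetilde W$ be the operator on $\ell^2(\widetilde G_W;\R^q)$ with blocks $\widetilde W_{uv}=W_{\pi(u)\pi(v)}$ for adjacent $u,v$, and zero blocks otherwise. The \emph{noise floor} of $W$ is $\rho(W)=\|\widetilde W\|$.
\end{definition}

\begin{lemma}\label{lem:floor}
\emph{(i)} The matrix $W$ of Algorithm~\ref{alg:main} is a $(q,\bar\Delta)$-labelling with $\rho(W)\le1$.
\emph{(ii)} If $q=1$, every labelling has $\rho(W)\le2\max_i(\sum_jW_{ij}^2)^{1/2}$.
\emph{(iii)} If $d\ge2$, every $(q,d)$-labelling has $\rho(W)\le2\sqrt{d-1}$.
\end{lemma}

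The following theorem is our main technical result.

\begin{theorem}\label{thm:rank}
Let Assumption~\ref{ass:spread} hold. For every $q\ge1$ and $\eps\in(0,1)$ there is a constant $K=K(q,\Delta,\eps)$ such that, w.h.p., every $(q,\Delta)$-labelling $W$ of $G$ has at most $K$ eigenvalues of modulus greater than $\rho(W)+\eps$.
\end{theorem}

Together with Lemma~\ref{lem:floor}(iii), this gives the following.

\begin{corollary}\label{cor:regular}
Let $G$ be a uniformly random $d$-regular graph with $d\ge3$. W.h.p., every symmetric weighting of its edges by $q\times q$ matrices of norm at most one has $O_{q,d,\eps}(1)$ eigenvalues of modulus greater than $2\sqrt{d-1}+\eps$.
\end{corollary}

The threshold cannot be lowered. Signs on a tree can be removed by a diagonal conjugation, so the empirical spectrum of every signing converges to the Kesten--McKay law \citep{McKay}. Every signing therefore has $\Omega(n)$ eigenvalues above $2\sqrt{d-1}-\eps$.

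The proof of Theorem~\ref{thm:rank} has three parts. First, on a random graph, a Gaussian field in which most pairs of vertices are nearly independent has Bethe entropy at least its true entropy, up to a small error. Second, for $z>\rho(W)$ there is a Gaussian field for which the two entropies nearly agree, and at which the gradient of the Bethe entropy is nearly proportional to $zI-W$. Third, we add to this field a small random combination of many eigenvectors with eigenvalues above $z$. This lowers the Bethe entropy, cannot lower the true entropy, and keeps most pairs nearly independent, which is a contradiction.

We now state the guarantee for the algorithm.

\begin{theorem}\label{thm:error}
Let Assumption~\ref{ass:spread} hold, with $\bar d\ge1$ w.h.p. Fix $q\ge2$ and $\eps\in(0,1)$. W.h.p.\ over $G$, for every choice of scores, Algorithm~\ref{alg:main} runs in time $C(q,\Delta,\eps)\,n^{O(1)}$, with an absolute exponent, and returns $\hat x$ with
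\[
\OPT-\val(\hat x)\le(4+6\eps)\frac{\sigma}{\sqrt{\bar d}}\le(4+6\eps)\sqrt{\frac q{\bar d}} .
\]
\end{theorem}

\begin{corollary}\label{cor:apps}
Under the same assumptions on $G$, the following hold w.h.p.
\begin{enumerate}
\item[(i)] Fix a finite group. For all measurements $g_{ij}=g_{ji}^{-1}$, if some assignment satisfies $x_i=g_{ij}x_j$ on a fraction $\alpha$ of the edges, then one satisfying a fraction at least $\alpha-(4+6\eps)/\sqrt{\bar d}$ can be found in polynomial time.
\item[(ii)] For all $\pm1$ edge labels, a clustering can be found in polynomial time whose fraction of agreements is within $(4+7\eps)/\sqrt{\bar d}$ of the best clustering with any number of clusters.
\end{enumerate}
\end{corollary}

For comparison, \citet[Section 4]{AHRS} bound the number of eigenvalues above $2q\eta$ of the normalized labelled matrix by $\eta^{-4}$ times the number of eigenvalues above $\eta^2$ of the normalized adjacency matrix. On a random $d$-regular graph, this controls the unnormalized spectrum above order $qd^{3/4}$ and gives error of order $qd^{-1/4}$. Their result applies to every expander. Ours uses more of the randomness of the graph, and improves the dependence on both $d$ and $q$.

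We next turn to optimality. A function of an instance has \emph{degree at most $t$} if it is a sum of functions, each depending only on the presence and the scores of at most $t$ vertex pairs.

\begin{theorem}\label{thm:lower}
There are absolute constants $c,d_0>0$ with the following property. For $d\ge d_0$ and $2\le q\le d$, there are a number $v_0$ and laws $\PP_0,\PP_1$ on instances, under both of which the graph is exactly $G(n,d/n)$, such that:
\begin{enumerate}
\item[(i)] w.h.p.\ $\OPT\le v_0$ under $\PP_0$, and w.h.p.\ $\OPT\ge v_0+c\sqrt{q/d}$ under $\PP_1$;
\item[(ii)] every function $g$ of degree at most $cn/q$ satisfies $(\E_1g)^2\le\frac32\,\E_0g^2$.
\end{enumerate}
\end{theorem}

By (i), an algorithm with error below $c\sqrt{q/d}$ would distinguish $\PP_0$ from $\PP_1$ with vanishing error probability. By (ii), no function of degree at most $cn/q$ separates their means by more than a constant number of null standard deviations. This is the usual low-degree evidence of hardness \citep{Hopkins,KWB}. It is not a lower bound against all polynomial-time algorithms. Within this framework the optimal error is $\Theta(\sqrt{q/d})$. The labels in Theorem~\ref{thm:lower} are conditionally independent given hidden vertex states, so an adversary costs only a constant factor.

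\section{Applications in Sampling}\label{sec:sampling}

The Ising model with symmetric couplings $J$ and field $h\in\R^n$ is
\[
\mu_{J,h}(x)=Z_{J,h}^{-1}\exp\big(\tfrac12x^\top Jx+h^\top x\big),\qquad x\in\{\pm1\}^n .
\]
On worst-case $d$-regular graphs with $|J_{ij}|\le\beta$, approximating $Z_{J,h}$ is NP-hard under randomized reductions once $(d-1)\tanh\beta>1$ \citep{SlySun}. On random graphs, couplings of order $d^{-1/2}$ are tractable if their signs are random \citep{EKZ,LMRW} or if they are all equal \citep{KLR}. Theorem~\ref{thm:rank} removes these restrictions on the couplings.

\begin{proposition}\label{prop:ising}
Let Assumption~\ref{ass:spread} hold and fix $\eps\in(0,1/2)$. W.h.p.\ over $G$, the following holds for every $(1,\Delta)$-labelling $J$ with $\rho(J)\le\frac12-\eps$, every $h$ and every $\xi\in(0,1)$. In time polynomial in $n$ and $1/\xi$, a randomized algorithm samples from $\mu_{J,h}$ within total variation distance $\xi$ and approximates $Z_{J,h}$ within a factor $e^{\xi}$. The exponent depends on $\Delta$ and $\eps$.
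\end{proposition}

Parts (ii) and (iii) of Lemma~\ref{lem:floor} give explicit conditions.

\begin{corollary}
On a uniformly random $d$-regular graph with $d\ge3$, the conclusion of Proposition~\ref{prop:ising} holds w.h.p.\ for all couplings supported on the edges that satisfy
\[
\max_{i,j}|J_{ij}|\le\frac{1-2\eps}{4\sqrt{d-1}}
\qquad\text{or}\qquad
\max_i\Big(\sum_jJ_{ij}^2\Big)^{1/2}\le\frac{1-2\eps}4 .
\]
\end{corollary}

Dobrushin's condition bounds the $\ell_1$ norms of the rows of $J$. On a random regular graph, a bound on their $\ell_2$ norms is thus enough for efficient sampling.

\section{Discussion}\label{sec:discussion}

An adversary who controls all the labels of a sparse random graph can move only boundedly many eigenvalues past the noise floor. As a result, additive error $\eta$ is achievable in polynomial time with $O(q/\eta^2)$ measurements per object, and with $O(1/\eta^2)$ for correlation clustering and synchronization.

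The results have three limitations. The constant $K$ produced by our proof is very large, so the algorithm is polynomial in $n$ but we do not claim that it is practical. The degree and the alphabet are fixed as $n$ grows. The lower bound concerns low-degree tests and general scores, and we have not proved it for the two special cases in Corollary~\ref{cor:apps}. Finding the true order of $K$ is a natural next question.

\appendix
\numberwithin{equation}{section}

\section{Proof of Results in Sections \ref{sec:theory} and \ref{sec:sampling}}

For a graph $F$ on $[n]$ and a positive definite $nq\times nq$ matrix $\Sigma$, define
\[
\Phi_F(\Sigma)=\sum_{e\in F}\log\det\Sigma_e-\sum_{i\in[n]}(\deg_F(i)-1)\log\det\Sigma_{ii},
\qquad
\Psi_F(\Sigma)=\Phi_F(\Sigma)-\log\det\Sigma .
\]
Thus $\Psi_F/2$ is the Bethe entropy of $N(0,\Sigma)$ minus its true entropy. With each inverse padded by zeros,
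\begin{equation}\label{eq:grad}
\nabla\Phi_F(\Sigma)=\sum_{e\in F}(\Sigma_e)^{-1}-\sum_i(\deg_F(i)-1)(\Sigma_{ii})^{-1}.
\end{equation}
Lemmas~\ref{lem:regular}--\ref{lem:klr} are in Appendix~\ref{app:lemmas}.

\subsection{Proof of Lemma \ref{lem:floor}}
\begin{proof}
Root each tree of the cover, and let $x$ be a finitely supported vector on it. If $v$ is a child of $u$, then
\[
2|x_u^\top\widetilde B_{uv}x_v|\le\tau^{-1}\|\widetilde B_{uv}^\top x_u\|^2+\tau\|x_v\|^2 .
\]
Each vertex has at most one parent, so summing gives $|\ip{x}{\widetilde Bx}|\le\sum_ux_u^\top D_{\pi(u)\pi(u)}x_u$. Hence $\rho(W)\le1$. Every nonzero $W_{ij}$ is a block of $\widetilde W$, so $\|W_{ij}\|\le1$. This proves (i).

For (ii), apply the same inequality to $\widetilde W$ with $\tau^2=\max_i\sum_jW_{ij}^2$. For (iii), $|\ip{x}{\widetilde Wx}|$ is at most the adjacency form of the cover evaluated at $(\|x_u\|)_u$. Each tree of the cover embeds in the $d$-regular tree, whose adjacency operator has norm $2\sqrt{d-1}$.
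\end{proof}

\subsection{Proof of Theorem \ref{thm:rank}}
\begin{proof}
\emph{Constants.} Let $h=\lceil2\Delta/\eps\rceil$, and let $\alpha\le1$ be given by Lemma~\ref{lem:graph}(ii) for this $h$. Put
\begin{gather*}
L=\sqrt{24\Delta/\eps},\qquad M=e^L/\alpha,\qquad r=\frac{\Delta}{\Delta+\eps/2},\qquad \kappa=\Big(\frac1{1-r}+M\Big)^{-1},\\
c_1=\frac{\eps}{4(\Delta+1)},\qquad C_1=2\Delta M^2,\qquad \eta=\frac{c_1^2}{12C_1},\qquad \omega=\frac{\eta}{1+M\sqrt{\Delta+1}} .
\end{gather*}
Let $\delta$ be given by Lemma~\ref{lem:entropy} for $(\kappa,\eta)$. All these constants depend only on $q,\Delta,\eps$. We work on the events of Lemmas~\ref{lem:graph}(ii), \ref{lem:entropy} and \ref{lem:reference}, which depend only on $G$.

Let $W$ be any labelling, and suppose it has $k\ge1$ eigenvalues above $\rho(W)+\eps$. We show that $k\le4/\delta$ for large $n$. Applying this also to $-W$ gives the theorem with $K=8/\delta$. Write $F=G_W$, $z=\rho(W)+\eps/2$ and $H=zI-W$, and note that $\rho(W)\le\Delta$.

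Let $X$ be $n/k$ times the orthogonal projector onto the $k$ eigenvectors. Then
\[
\tr X=n,\qquad \fn X=n/\sqrt k,\qquad \ip HX\le-\eps n/2 .
\]
Put $w_i=\tr X_{ii}$. Writing $X_{ij}=Y_iY_j^\top$ with $\fn{Y_i}^2=w_i$ shows that $\fn{X_{ij}}$ and $|\ip{W_{ij}}{X_{ij}}|$ are both at most $\sqrt{w_iw_j}$.

\medskip\noindent
\emph{Step 1: removing heavy vertices.} We use the IMS localization formula \citep[see][]{Simon}. Let $\phi_i$ be the number $\frac{\pi}{2L}\log(\alpha w_i)$ clipped to $[0,\pi/2]$, with $\phi_i=0$ if $w_i=0$. Define positive semidefinite matrices by
\[
X'_{ij}=\cos\phi_i\cos\phi_j\,X_{ij},\qquad X''_{ij}=\sin\phi_i\sin\phi_j\,X_{ij}.
\]
Summing over ordered pairs,
\[
\ip H{X'}+\ip H{X''}-\ip HX=\sum_{(i,j):\,ij\in F}\big(1-\cos(\phi_i-\phi_j)\big)\ip{W_{ij}}{X_{ij}} .
\]
Terms with $w_iw_j=0$ vanish. For any other term put $u=|\log(w_i/w_j)|$. The term is at most
\[
\frac{\pi^2u^2}{8L^2}\,e^{-u/2}\max(w_i,w_j)\le\frac3{L^2}(w_i+w_j),
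\]
because $u^2e^{-u/2}\le16/e^2$. The whole sum is therefore at most $6\Delta n/L^2=\eps n/4$.

The matrix $X''$ is supported on $S=\{i:w_i>1/\alpha\}$, and $|S|\le\alpha n$. By Lemmas~\ref{lem:graph}(ii) and \ref{lem:local}, $\|W_S\|\le(1+1/h)\rho(W)\le z$. Hence $\ip H{X''}\ge0$, and so $\ip H{X'}\le-\eps n/4$. Since $z\le\Delta+1$, and $\cos\phi_i=0$ whenever $w_i\ge M$, we obtain
\begin{equation}\label{eq:flat}
\ip{I-W/z}{X'}\le-c_1n,\qquad \tr X'_{ii}\le M,\qquad \fn{X'}\le n/\sqrt k .
\end{equation}

\noindent
\emph{Step 2: perturbing the reference field.} Let $\Sigma^\circ$ be the matrix from Lemma~\ref{lem:reference}. Put $s=c_1/(2C_1)\le1$ and $\Sigma=\Sigma^\circ+sX'$. For $A\succ0$ and $A'\succeq0$,
\[
0\le\log\det A+s\tr(A^{-1}A')-\log\det(A+sA')\le\tfrac{s^2}2\fn{A^{-1/2}A'A^{-1/2}}^2 .
\]
Apply the left inequality to the terms of $\Phi_F$ with positive coefficient, and the right one to the others. As $\Sigma^\circ_{ii}\succeq I/2$ and $\fn{X'_{ii}}\le M$, this gives
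\[
\Phi_F(\Sigma)\le\Phi_F(\Sigma^\circ)+s\ip{\nabla\Phi_F(\Sigma^\circ)}{X'}+C_1s^2n .
\]
The matrix $\nabla\Phi_F(\Sigma^\circ)-(I-W/z)$ has Frobenius norm at most $\omega\sqrt n$. It is supported on at most $(\Delta+1)n$ blocks, and each block of $X'$ has Frobenius norm at most $M$. So \eqref{eq:flat} gives
\[
\ip{\nabla\Phi_F(\Sigma^\circ)}{X'}\le-c_1n+\omega M\sqrt{\Delta+1}\,n .
\]
Also $\log\det\Sigma\ge\log\det\Sigma^\circ$ and $\Psi_F(\Sigma^\circ)\le\omega n$. Combining these bounds,
\[
\Psi_F(\Sigma)\le\big(-c_1s+C_1s^2+\omega+\omega M\sqrt{\Delta+1}\big)n=(-3\eta+\eta)n=-2\eta n .
\]

\noindent
\emph{Step 3: conclusion.} We have $\Sigma\succeq I/2\succeq\kappa I$ and $\Sigma_{ii}\preceq\kappa^{-1}I$. By Lemma~\ref{lem:entropy}, the last display forces $\fn\Sigma>\sqrt\delta\,n$. On the other hand,
\[
\fn\Sigma\le\frac{\sqrt{nq}}{1-r}+\frac n{\sqrt k}.
\]
For large $n$ the first term is at most $\sqrt\delta\,n/2$, and hence $k\le4/\delta$.
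\end{proof}

\subsection{Proof of Theorem \ref{thm:error}}
\begin{proof}
By Lemma~\ref{lem:graph}(iii), w.h.p.\ $\bar\Delta$ is at most a constant $\Delta'\ge\Delta$ that depends only on $\Delta$ and $\eps$. Lemma~\ref{lem:floor}(i) and Theorem~\ref{thm:rank}, applied with $\Delta'$, give $\hat k\le K(q,\Delta',\eps)$ for all scores. The net in Step 3 then has bounded size, which proves the running time.

For every assignment $x$,
\[
e_x^\top De_x\le n\tau+\tau^{-1}\sum_{(i,j):\,ij\in E}\sum_bf_{ij}(x_i,b)^2\le n\tau+\tau^{-1}\sigma^2n\bar d=2n\tau .
\]
In particular $\|y(x)\|\le\sqrt{2\tau}$. Let $\Lambda$ be the diagonal matrix of retained eigenvalues, so that $\|W-U\Lambda U^\top\|\le1+\eps$ and $\|\Lambda\|\le\bar\Delta$. At most $\eps n/4$ edges were deleted, so $|\bar d\val(x)-e_x^\top Be_x/n|\le\eps/2$. Since $\tau\ge1$,
\begin{equation}\label{eq:proxy}
\big|\bar d\val(x)-y(x)^\top\Lambda y(x)\big|\le2(1+\eps)\tau+\eps\tau/2\qquad\text{for all }x .
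\end{equation}

Let $x^*$ be optimal, and let $y$ be a net point within $\zeta$ of $y(x^*)$. The distribution $\mu$ found for $y$ has $\|\E_\mu y(x)-y\|\le\zeta$. Under $\mu$, the vector $y(x)$ is a sum of $n$ independent vectors. The $i$-th has squared norm at most $\|D\|\,\fn{U_i}^2/n$, where $U_i$ is the $i$-th block of rows of $U$. Since $\|D\|\le\tau(1+\bar\Delta q^2)$, for large $n$ we have
\[
\E_\mu\|y(x)-y\|^2\le\zeta^2+\hat k\|D\|/n\le4\zeta^2 .
\]
The corresponding candidate $x'$ thus satisfies $\|y(x')-y(x^*)\|\le3\zeta$, and
\[
\big|y(x')^\top\Lambda y(x')-y(x^*)^\top\Lambda y(x^*)\big|\le\bar\Delta\cdot3\zeta\cdot2\sqrt{2\tau}\le\eps\tau .
\]
Using \eqref{eq:proxy} at $x'$ and at $x^*$ gives $\bar d\,(\OPT-\val(x'))\le(4+6\eps)\tau$. Finally, $\val(\hat x)\ge\val(x')$ and $\tau/\bar d=\sigma/\sqrt{\bar d}$.
\end{proof}

\subsection{Proof of Corollary \ref{cor:apps}}
\begin{proof}
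For (i), take $f_{ij}(a,b)=\mathbf 1\{a=g_{ij}b\}$, for which $\sigma=1$.

For (ii), let $w_{ij}\in\{\pm1\}$ be the labels and take $f_{ij}(a,b)=w_{ij}\mathbf 1\{a=b\}$. Again $\sigma=1$. The fraction of agreements equals $\val$ plus the fraction of negative edges. Mapping the clusters of an optimal clustering independently and uniformly to $[q]$ loses at most $1/q$ in expectation. Choose $q=\lceil2\sqrt\Delta/\eps\rceil$. By Lemma~\ref{lem:graph}(iii), w.h.p.\ $\bar d\le4\Delta$, and then $1/q\le\eps/\sqrt{\bar d}$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:lower}}
\begin{proof}
\emph{The two laws.} Let $u_1,\dots,u_n\in\R^k$ be i.i.d.\ with mean zero and $\|u_i\|_1\le1$. For an independent copy $(u_i')$, put $\xi_i=\ip{u_i}{u_i'}$. Suppose that $\E\xi_i^2\le v$ and that $\theta=1/(3\sqrt{vd})$ is at most one.

Draw $G\sim G(n,p)$ with $p=d/n$. For $i<j$, put $Y_{ij}=0$ on non-edges and draw $Y_{ij}\in\{\pm1\}^{k\times k}$ on edges. Under $\PP_0$ these matrices are independent and uniform. Under $\PP_1$ they are independent given $(u_i)$, with density $1+\theta u_i^\top Y_{ij}u_j$ relative to the uniform law. The score of an edge will be a fixed function of $Y_{ij}$.

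\medskip\noindent
\emph{The low-degree bound.} The likelihood ratio is $\sum_F\mathcal L_F$, where $F$ ranges over sets of pairs and $\mathcal L_F=\E_u\prod_{ij\in F}\theta u_i^\top Y_{ij}u_j$. Under $\PP_0$, $\mathcal L_F$ is orthogonal to every function that ignores some pair of $F$. Hence, for $g$ of degree at most $vn$,
\[
(\E_1g)^2\le\E_0g^2\sum_{|F|\le vn}\E_0\mathcal L_F^2,
\qquad
\E_0\mathcal L_F^2=(p\theta^2)^{|F|}\,\E\prod_{ij\in F}\xi_i\xi_j .
\]
All moments $\E\xi_i^a=\|\E u_i^{\otimes a}\|^2$ are nonnegative. With $S=\sum_i\xi_i$, the sets of size $t$ therefore contribute at most $(p\theta^2/2)^t\,\E S^{2t}/t!$.

The $\xi_i$ are centered and bounded by one, so $\E e^{\lambda S}\le e^{nv\lambda^2}$ for $|\lambda|\le1$. For $1\le t\le vn$, take $\lambda^2=t/(vn)$ to get
\[
\E S^{2t}\le(2t)!\,\lambda^{-2t}\,\E\cosh(\lambda S)\le(2t)!\,(evn/t)^t .
\]
As $(2t)!/t!\le(2t)^t$, the contribution is at most $(evd\theta^2)^t=(e/9)^t$. Finally, $\sum_{t\ge0}(e/9)^t<3/2$. It remains to choose the law of $u_i$ and the scores, with $v\ge c/q$. Surplus symbols are treated as duplicates of existing ones.

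\medskip\noindent
\emph{Large alphabets.} Let $k=\lfloor q/2\rfloor$, and identify the symbols with the $2k$ signed basis vectors of $\R^k$. Let $u_i$ be uniform on them, so that $v=1/k$ and $\theta=\frac13\sqrt{k/d}\le1$. Put $f_{ij}(a,b)=a^\top Y_{ij}b$.

Under $\PP_1$, $\val(u)\to\theta$ in probability. Under $\PP_0$, given the graph, $\val(x)$ is an average of $|E|$ independent signs, and $|E|=(1+o(1))nd/2$ w.h.p. Hoeffding's inequality and a union bound over $q^n$ assignments give $\OPT\le3\sqrt{(\log q)/d}$ w.h.p. This is at most $\theta/2$ once $q$ exceeds an absolute constant $q_0$, which proves the theorem for $q>q_0$.

\medskip\noindent
\emph{Small alphabets.} For $q\le q_0$, use the symbols $\{0,1\}$ and $k=1$. Let $\mathcal H$ be the binary entropy in nats, and fix $\kappa\in(0,1/40)$ with $13\,\mathcal H(20\kappa)\le1/48$. Let $u_i=b_i-\kappa$ with $b_i\sim\mathrm{Bernoulli}(\kappa)$. Take $v=\kappa^2$, so that $\theta=1/(3\kappa\sqrt d)\le1$ for $d\ge d_0$. With $\gamma=\theta/2$, put
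\[
f_{ij}(a,a')=\tfrac12\,aa'\,(Y_{ij}-\gamma).
\]
Under $\PP_1$, $\val(b)$ converges in probability to $\frac12\kappa^2\theta\{(1-\kappa)^2-\frac12\}$. This exceeds $\kappa^2\theta/8=\kappa/(24\sqrt d)$.

Under $\PP_0$, for $A\subseteq[n]$ let $Z_A$ be the sum of $Y_{ij}-\gamma$ over the edges inside $A$. Since $e^{-\gamma^2}\cosh\gamma\le1-\gamma^2/4$,
\[
\E_0e^{\gamma Z_A}\le\exp\Big(-\frac{p\gamma^2}4\binom{|A|}2\Big)=\exp\Big(-\frac1{144\kappa^2n}\binom{|A|}2\Big).
\]
For large $n$ this is at most $e^{-n}$ when $|A|\ge20\kappa n$. There are at most $e^{n\mathcal H(20\kappa)}$ smaller sets, each with expectation at most one. By Markov's inequality, w.h.p.\ $\max_A\gamma Z_A\le2n\mathcal H(20\kappa)$. Therefore, w.h.p.,
\[
\OPT=\frac{\max_AZ_A}{2|E|}\le\frac{13\kappa\,\mathcal H(20\kappa)}{\sqrt d}\le\frac{\kappa}{48\sqrt d}.
\]
The gap $\kappa/(48\sqrt d)$ is at least $c\sqrt{q/d}$ for $q\le q_0$ and small enough $c$.
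\end{proof}

\subsection{Proof of Proposition \ref{prop:ising}}
\begin{proof}
By Theorem~\ref{thm:rank}, all but $K(1,\Delta,\eps/2)$ eigenvalues of $J$ have modulus at most $(1-\eps)/2$. Let $J'=J+\frac{1-\eps}2I$. Then $\|J'\|\le\Delta+1$, and all but $K$ eigenvalues of $J'$ lie in $[0,1-\eps]$. The shift leaves the distribution unchanged and multiplies the partition function by $e^{(1-\eps)n/4}$. Now apply Lemma~\ref{lem:klr}.
\end{proof}

\section{Supplementary Lemmas}\label{app:lemmas}

\begin{lemma}\label{lem:regular}
For fixed $d$ and large $n$, a uniformly random $d$-regular graph satisfies Assumption~\ref{ass:spread} with $\Delta=ed$.
\end{lemma}
\begin{proof}
In the configuration model, $t\le nd/2$ given pairs are all edges with probability at most $d^{2t}/\prod_{j=1}^t(nd-2j+1)$. The denominator is the product of the $t$ largest factors of $(nd-1)!!$. Since $(nd-1)!!\ge(nd/e)^{nd/2}$, it is at least $(nd/e)^t$. Conditioning on simplicity costs a factor depending only on $d$ \citep{Bollobas}.
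\end{proof}

\begin{lemma}\label{lem:graph}
Let Assumption~\ref{ass:spread} hold.
\begin{enumerate}
\item[(i)] For each fixed $\ell$, w.h.p.\ $G$ has at most $\log n$ cycles of length at most $\ell$.
\item[(ii)] For each integer $h\ge1$ there is $\alpha>0$ such that, w.h.p., every set of $s\le\alpha n$ vertices spans at most $(1+1/h)s$ edges.
\item[(iii)] W.h.p.\ $|E|\le2\Delta n$. For each $\beta>0$ there is $\Delta'$ such that, w.h.p., at most $\beta n$ edges touch a vertex of degree above $\Delta'$.
\end{enumerate}
\end{lemma}
\begin{proof}
The expected number of cycles of length $j$ is at most $C_0\Delta^j$, which gives (i). Among $N$ fixed pairs, at least $t$ are edges with probability at most $C_0(eN\Delta/(tn))^t$.

For (ii), take $N\le s^2$ and $t=\lceil(1+1/h)s\rceil$. If $e\Delta\alpha\le1$, the failure probability is at most
\[
C_0\sum_{1\le s\le\alpha n}\Big[e(e\Delta)^{1+1/h}(s/n)^{1/h}\Big]^s .
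\]
Choose $\alpha$ so that the bracket is at most $1/2$. The sum then tends to zero by dominated convergence.

For (iii), taking $N\le n^2/2$ and $t=\lceil2\Delta n\rceil$ bounds $|E|$. Choose $\alpha'$ with $(e\alpha'\Delta/\beta)^\beta\le1/4$. A union bound over $2^n$ sets shows that w.h.p.\ no set of at most $\alpha'n$ vertices touches more than $\beta n$ edges. Take $\Delta'=4\Delta/\alpha'$.
\end{proof}

\begin{lemma}\label{lem:local}
Let $W$ be a labelling and $h\ge1$ an integer. If every $S'\subseteq S$ spans at most $(1+1/h)|S'|$ edges of $G_W$, then $\|W_S\|\le(1+1/h)\rho(W)$.
\end{lemma}
\begin{proof}
Take $h$ copies of each edge of $G_W$ inside $S$. By Hall's theorem, each copy can be assigned to one of its endpoints so that no vertex receives more than $h+1$ copies. This defines a bipartite multigraph between edges and vertices of maximum degree at most $h+1$. By K\H{o}nig's edge-colouring theorem it is a union of $h+1$ matchings.

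Let $F_c$ be the set of edges covered by the $c$-th matching, and let $W^{(c)}$ be $W_S$ restricted to these edges. Every edge lies in exactly $h$ of the sets, so $hW_S=\sum_{c=1}^{h+1}W^{(c)}$. It suffices to show that $\|W^{(c)}\|\le\rho(W)$.

The edges of $F_c$ are assigned to distinct endpoints, so each component $Q$ of $F_c$ has at most one cycle. The universal cover of $Q$ is a connected subgraph of the forest $\widetilde G_W$, and hence an induced one. The lift of the weights of $Q$ is therefore a compression of $\widetilde W$, and has norm at most $\rho(W)$. If $Q$ is a tree, we are done.

Otherwise let $e$ be an edge of its cycle. The cover of $Q$ is a two-sided infinite chain of copies of $Q-e$, joined by copies of $e$. Copy a unit vector $x$ supported on $Q$ to $N$ consecutive pieces of the chain. The result has squared norm $N$ and quadratic form $Nx^\top W^{(c)}x+O(1)$. Letting $N\to\infty$ gives $|x^\top W^{(c)}x|\le\rho(W)$.
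\end{proof}

\begin{lemma}[Entropy inequality]\label{lem:entropy}
Let Assumption~\ref{ass:spread} hold. For $\kappa,\eta\in(0,1)$ there is $\delta=\delta(q,\Delta,\kappa,\eta)>0$ such that the following holds with probability at least $1-C_0e^{-n}$. For every $F\subseteq E$ of maximum degree at most $\Delta$, and every $\Sigma$ with
\[
\Sigma\succeq\kappa I,\qquad \Sigma_{ii}\preceq\kappa^{-1}I\ \text{ for all } i,\qquad \fn\Sigma\le\sqrt\delta\,n,
\]
we have $\Psi_F(\Sigma)\ge-\eta n$.
\end{lemma}
\begin{proof}
The function $\Psi_F$ is invariant under $\Sigma\mapsto A\Sigma A^\top$ for invertible block diagonal $A$. We may thus normalize so that
\[
\Sigma_{ii}=I,\qquad \Sigma\succeq\kappa^2I,\qquad \fn\Sigma\le\sqrt\delta\,n/\kappa .
\]
All off-diagonal blocks then lie in the compact set $\mathcal B=\{R\in\R^{q\times q}:\|R\|\le1-\kappa^2\}$. For $R\in\mathcal B$, let $P_R$ be the law of two jointly Gaussian standard vectors with cross-covariance $R$, and put
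\[
\mathcal I(R)=\KL(P_R\|P_0)=-\tfrac12\log\det(I-RR^\top)\le\fn R^2/(2\kappa^2).
\]
We must show that
\begin{equation}\label{eq:goal}
\sum_{ij\in F}\mathcal I(\Sigma_{ij})\le-\tfrac12\log\det\Sigma+\eta n/2 .
\end{equation}

\noindent
\emph{A test function.} By compactness there is a finite set $\mathcal R\subset\mathcal B$, containing $0$, such that each $R\in\mathcal B$ has some $R'\in\mathcal R$ with $\KL(P_R\|P_{R'})\le\eta/(2\Delta)$. Fix an integer
\[
m\ge\frac4\eta\Big(1+\frac\Delta2(|\mathcal R|+2)\Big).
\]
Write $\E_R$ for expectation under $P_R^{\otimes m}$. On pairs $(y,y')\in(\R^{q\times m})^2$ define
\[
\psi_\infty=\max_{R'\in\mathcal R}\log\frac{dP_{R'}^{\otimes m}}{dP_0^{\otimes m}}\ge0 .
\]
Then $\E_0e^{\psi_\infty}\le|\mathcal R|$, and $\E_R\psi_\infty\ge m\mathcal I(R)-m\eta/(2\Delta)$ for all $R\in\mathcal B$.

The function $\psi_\infty$ grows at most quadratically, so $\E_R\psi_\infty^2$ is bounded uniformly in $R$. We can therefore fix $T<\infty$ such that $\psi=\min(\psi_\infty,T)$ satisfies
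\begin{equation}\label{eq:psilow}
\E_R\psi\ge m\mathcal I(R)-\frac{m\eta}{2\Delta}-1\qquad\text{for all }R\in\mathcal B .
\end{equation}
By Pinsker's inequality,
\begin{equation}\label{eq:psiup}
\E_Re^\psi\le|\mathcal R|+e^T\sqrt{m\mathcal I(R)/2}\le|\mathcal R|+\frac{e^T\sqrt m}{2\kappa}\fn R .
\end{equation}
Set $\delta=\kappa^4e^{-2T}/m$.

\medskip\noindent
\emph{One event for the graph.} For $y=(y_1,\dots,y_n)\in(\R^{q\times m})^n$ and $i<j$, put $\psi_{ij}=\psi(y_i,y_j)$ and
\[
\Xi(y)=\sum_{ij\in E}\psi_{ij}-\frac\Delta n\sum_{i<j}e^{\psi_{ij}} .
\]
Since $\psi\ge0$, Assumption~\ref{ass:spread} gives, for fixed $y$,
\begin{align*}
\E_G\prod_{ij\in E}e^{\psi_{ij}}
&=\sum_{F'}\PP(F'\subseteq E)\prod_{ij\in F'}(e^{\psi_{ij}}-1)\\
&\le C_0\prod_{i<j}\Big(1+\frac\Delta n(e^{\psi_{ij}}-1)\Big)
\le C_0\exp\Big(\frac\Delta n\sum_{i<j}e^{\psi_{ij}}\Big).
\end{align*}
Thus $\E_Ge^{\Xi(y)}\le C_0$. Let $\nu_0$ be the standard Gaussian law of $y$. By Fubini's theorem and Markov's inequality, $\int e^\Xi\,d\nu_0\le e^n$ with probability at least $1-C_0e^{-n}$. This event involves neither $F$ nor $\Sigma$.

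\medskip\noindent
\emph{Change of measure.} On this event, take $\nu=N(0,\Sigma)^{\otimes m}$. Since $\tr\Sigma=nq$, the Donsker--Varadhan inequality gives
\[
\E_\nu\Xi\le n+\KL(\nu\|\nu_0)=n-\frac m2\log\det\Sigma .
\]
Under $\nu$, the pair $(y_i,y_j)$ has law $P_{\Sigma_{ij}}^{\otimes m}$. By Cauchy--Schwarz, $\sum_{i<j}\fn{\Sigma_{ij}}\le n\fn\Sigma/2$. So \eqref{eq:psiup} and the choice of $\delta$ give $\sum_{i<j}\E_\nu e^{\psi_{ij}}\le n^2(|\mathcal R|+1)/2$. Use \eqref{eq:psilow} on the at most $\Delta n/2$ edges of $F$, and $\psi\ge0$ on the other edges. We obtain
\[
m\sum_{ij\in F}\mathcal I(\Sigma_{ij})\le-\frac m2\log\det\Sigma+\frac{m\eta n}4+n+\frac{\Delta n}2(|\mathcal R|+2).
\]
By the choice of $m$, this implies \eqref{eq:goal}.
\end{proof}

\begin{lemma}\label{lem:tree}
Let $A$ be a bounded positive block operator with bounded inverse $\Gamma$ on a forest of bounded degree. Suppose that $A_{uv}=0$ unless $u=v$ or $uv$ is an edge. Then $((\Gamma_e)^{-1})_{uv}=A_{uv}$ for every edge $e=uv$, and for every vertex $u$,
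\[
\sum_{e\ni u}((\Gamma_e)^{-1})_{uu}-(\deg(u)-1)(\Gamma_{uu})^{-1}=A_{uu}.
\]
\end{lemma}
\begin{proof}
For a neighbour $v$ of $u$, let $A^{v\to u}$ be the compression of $A$ to the component of $v$ once $u$ is removed. Put $S_{v\to u}=A_{uv}((A^{v\to u})^{-1})_{vv}A_{vu}$. Distinct branches are not joined by any edge, so Schur complements give
\[
(\Gamma_{uu})^{-1}=A_{uu}-\sum_{v\sim u}S_{v\to u},
\]
and, for $e=uv$,
\[
((\Gamma_e)^{-1})_{uv}=A_{uv},\qquad((\Gamma_e)^{-1})_{uu}=(\Gamma_{uu})^{-1}+S_{v\to u}.
\]
Sum the last identity over $v$.
\end{proof}

\begin{lemma}[Reference field]\label{lem:reference}
Let Assumption~\ref{ass:spread} hold. Fix $\eps,\omega\in(0,1)$ and put $r=\Delta/(\Delta+\eps/2)$. W.h.p., for every $(q,\Delta)$-labelling $W$, with $F=G_W$ and $z=\rho(W)+\eps/2$, there is a matrix $\Sigma^\circ$ such that
\[
\tfrac12I\preceq\Sigma^\circ\preceq\tfrac1{1-r}I,\qquad
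\fn{\nabla\Phi_F(\Sigma^\circ)-(I-W/z)}\le\omega\sqrt n,\qquad
|\Psi_F(\Sigma^\circ)|\le\omega n .
\]
\end{lemma}
\begin{proof}
Below, $C$ denotes constants that depend only on $q,\Delta,\eps$. Put $V=W/z$ and $\widetilde V=\widetilde W/z$. Then $\|V\|\le2\Delta/\eps$ and $\|\widetilde V\|\le r$. Let $\chi(\lambda)$ be $\lambda$ clipped to $[-r,r]$. For $t\in[0,1]$ define
\[
g_t(\lambda)=\frac1{1-t\chi(\lambda)},\qquad \Sigma^t=g_t(V),\qquad g_*(\lambda)=(\lambda-\chi(\lambda))^2 .
\]
Then $\frac12I\preceq\Sigma^t\preceq\frac1{1-r}I$. On the cover, $g_t(\widetilde V)=(I-t\widetilde V)^{-1}$ and $g_*(\widetilde V)=0$. We take $\Sigma^\circ=\Sigma^1$.

Fix $\beta>0$. The functions $g_t$ and $g_*$ are uniformly Lipschitz on $[-2\Delta/\eps,2\Delta/\eps]$. There is thus one integer $\ell\ge1$ such that each of them is within $\beta$ of a polynomial of degree at most $\ell$ on this interval. Call a vertex \emph{good} if no cycle of $F$ of length at most $2\ell$ passes within distance $\ell$ of it in $F$. By Lemma~\ref{lem:graph}(i) and the degree bound, w.h.p.\ and for all $W$, all but $O(\log n)$ vertices are good and have only good neighbours.

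Let $i$ be good and let $u$ be a lift of $i$. Let $v$ equal $u$ or be adjacent to it, and put $j=\pi(v)$. Then $v$ is the only lift of $j$ within distance $\ell$ of $u$. Lifting walks shows that $P(V)_{ij}=P(\widetilde V)_{uv}$ for every polynomial $P$ of degree at most $\ell$. Hence
\begin{equation}\label{eq:localapprox}
\|g(V)_{ij}-g(\widetilde V)_{uv}\|\le2\beta\qquad\text{for }g=g_*\text{ and for every }g=g_t .
\end{equation}
Taking $g=g_*$ and summing the traces of the diagonal blocks gives
\begin{equation}\label{eq:clip}
\fn{V-\chi(V)}^2\le C\beta n+O(\log n).
\end{equation}

By \eqref{eq:grad}, block row $i$ of $\nabla\Phi_F(\Sigma^t)$ is a linear function of the inverses of $\Sigma^t_{ii}$ and of $\Sigma^t_e$ for $e\ni i$. Inversion is Lipschitz on matrices that are $\succeq I/2$. By Lemma~\ref{lem:tree}, replacing these submatrices by those of $g_t(\widetilde V)$ produces exactly block row $i$ of $I-tV$. If $i$ and its neighbours are good, \eqref{eq:localapprox} shows that the two rows differ by at most $C\beta$ in Frobenius norm. Otherwise they differ by at most $C$. Uniformly in $t$ and $W$, we conclude that
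\begin{equation}\label{eq:gradclose}
\fn{\nabla\Phi_F(\Sigma^t)-(I-tV)}^2\le C\beta^2n+O(\log n).
\end{equation}

Finally, $\Sigma^0=I$ and $\Psi_F(I)=0$. We have
\[
\nabla\Psi_F(\Sigma^t)=\nabla\Phi_F(\Sigma^t)-(I-t\chi(V)),\qquad
\Big\|\frac{d\Sigma^t}{dt}\Big\|_{\mathrm F}\le\frac{\sqrt{nq}}{(1-r)^2}.
\]
Integrating over $t$ and using \eqref{eq:clip} and \eqref{eq:gradclose} gives $|\Psi_F(\Sigma^1)|\le C(\sqrt\beta+\beta)n+o(n)$. Choosing $\beta$ small enough in terms of $\omega$ completes the proof.
\end{proof}

\begin{lemma}[Special case of the main theorem of \citealp{KLR}]\label{lem:klr}
Fix $\eps\in(0,1)$ and $K,b<\infty$. Let $J$ be a symmetric $n\times n$ matrix with $\|J\|\le b$ and with at most $K$ eigenvalues outside $[0,1-\eps]$. For every $h\in\R^n$ and $\xi\in(0,1)$, a randomized algorithm samples from $\mu_{J,h}$ within total variation distance $\xi$, and with probability at least $3/4$ approximates $Z_{J,h}$ within a factor $e^\xi$. Its running time is bounded by a polynomial in $n$ and $1/\xi$ that depends only on $\eps$, $K$ and $b$.
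\end{lemma}

\end{document}
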